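\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\dO}{{\partial\Omega}}
\newcommand{\B}{\mathcal B(\partial\Omega)}
\newcommand{\J}{\mathcal J}
\newcommand{\Hd}{\mathcal H^{d-1}}
\newcommand{\W}{{W^{1,2}(\Omega)}}
\newcommand{\Wone}{{W^{1,1}(\Omega)}}
\newcommand{\n}{\nabla}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the bang-bang property for optimal Robin coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $u_\beta$ solve $-\Delta u_\beta=f\geq0$ in $\Om$, with $\partial_\nu u_\beta+\beta u_\beta=0$ on $\dO$. Mazari and Privat showed that, if $j'>0$, every maximiser of $\int_\dO j(u_\beta)$ or of $\int_\Om j(u_\beta)$ among the coefficients $0\leq\beta\leq1$ of prescribed integral is a characteristic function. We give a simpler proof, which compares $u_\beta$ with the geometric mean of $u_{\beta+h}$ and $u_{\beta-h}$. The main estimate follows from one identity and two choices of test function. The proof needs no adjoint state, no second derivative of the functional, no spectral decomposition and no $W^{1,p}$ regularity theory. It applies to all Lipschitz domains.
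\end{abstract}

\noindent\textbf{Keywords:} Robin boundary conditions, Bilinear optimal control, Bang-bang property, Logarithmic convexity, Shape optimisation.

\medskip
\noindent\textbf{AMS classification:} 49J30, 49Q10, 35J25.

\section{Introduction}

\subsection{Scope of the article and presentation of the problem}

\subsubsection{Informal presentation}
This article is about the best way to distribute a given amount of permeability along the boundary of a domain, when the aim is to keep a diffusing quantity as large as possible. The permeability is the coefficient $\beta\in[0,1]$ in the condition $\partial_\nu u+\beta u=0$. The question is whether an optimal design ever uses values other than $0$ and $1$.

\paragraph{Context}
For the compliance, which is strictly convex in $\beta$, it does not. For a general increasing function of the state no such convexity is available, and the main result of Mazari and Privat \cite[Theorem 1]{MP} is that the answer remains the same. Our purpose is to give an elementary proof of that theorem and of its distributed counterpart \cite[Theorem 2]{MP}. We do not revisit the minimisation problems or the semilinear models that are also studied in \cite{MP}.

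\subsubsection{Plan of the article}
The theorems are stated in section \ref{Se:Results}, and compared with earlier work in sections \ref{Se:Tech} and \ref{Se:Bib}. Section \ref{Se:Prelim} collects routine facts about the state equation, all of which are proved in Appendix \ref{Ap:Prelim}. Section \ref{Se:Proof} contains the proof of the main theorem, and Appendix \ref{Ap:Dist} deals with distributed criteria.

\subsubsection{The problem under study}

\paragraph{Admissible coefficients}
Throughout, $\Om$ is a bounded connected open subset of $\R^d$, $d\geq2$, with Lipschitz boundary. Boundary integrals are taken with respect to $\Hd$. We fix $V_0\in(0,\Hd(\dO))$ and work in the convex set
\[
\B:=\left\{\beta\in L^\infty(\dO):\ 0\leq\beta\leq1,\ \int_\dO\beta=V_0\right\}.
\]
A coefficient is \emph{bang-bang} if it equals $\mathds 1_\Gamma$ a.e. for some measurable $\Gamma\subset\dO$.

\paragraph{State equation}
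The source term satisfies
\begin{equation}\label{Hf}\tag{$\mathbf H_f$}
f\in L^\infty(\Om),\qquad f\geq0,\qquad f\not\equiv0.
\end{equation}
The state $u_\beta\in\W$ is the weak solution of $-\Delta u_\beta=f$ in $\Om$, $\partial_\nu u_\beta+\beta u_\beta=0$ on $\dO$. With the notation
\[
a_\beta(v,\p):=\int_\Om\n v\cdot\n\p+\int_\dO\beta v\p,
\]
this means that
\begin{equation}\label{Eq:State}\tag{$\mathbf E_\beta$}
\forall\p\in\W,\qquad a_\beta(u_\beta,\p)=\int_\Om f\p.
\end{equation}
It exists, is unique, and lies between two positive constants (section \ref{Se:Prelim}).

\paragraph{Criteria}
Given a function $j$ such that
\begin{equation}\label{Hj}\tag{$\mathbf H_j$}
j\in\mathscr C^2((0,+\infty)),\qquad j'>0\text{ on }(0,+\infty),
\end{equation}
we set
\[
\J_\dO(\beta):=\int_\dO j(u_\beta),\qquad \J_\Om(\beta):=\int_\Om j(u_\beta).
\]

\subsection{Main results: boundary and distributed criteria}\label{Se:Results}

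\begin{center}\fbox{\textsf{Boundary criteria}}\end{center}

\begin{theorem}\label{Th:Bound}
Under \eqref{Hf} and \eqref{Hj}, the problem
\begin{equation}\label{Eq:PBound}\tag{$\mathbf P_{\dO}$}
\max_{\beta\in\B}\J_\dO(\beta)
\end{equation}
has solutions, and all of them are bang-bang. In particular, $\Gamma\mapsto\J_\dO(\mathds 1_\Gamma)$ attains its supremum over the measurable sets $\Gamma\subset\dO$ with $\Hd(\Gamma)=V_0$.
\end{theorem}

\begin{center}\fbox{\textsf{Distributed criteria}}\end{center}

\begin{theorem}\label{Th:Dist}
Theorem \ref{Th:Bound} remains true with $\J_\Om$ in place of $\J_\dO$.
\end{theorem}

For $\dO$ of class $\mathscr C^2$, these are Theorems 1 and 2 of \cite{MP}. Connectedness is a standing assumption there as well, and the restriction $d\geq2$ is tacit.\footnote{If $\Om=(0,L)$ and $V_0\neq1$, no admissible coefficient is bang-bang, so the statements fail. If $V_0=1$, they can be checked by hand. Let $\beta$ take the values $b\in(0,1)$ at $0$ and $1-b$ at $L$. Its state $u$ is positive and $bu(0)+(1-b)u(L)=\int_\Om f$, so that, up to a reflection, $u(0)\leq\int_\Om f$. The state $w$ of $\mathds 1_{\{0\}}$ satisfies $w(0)=\int_\Om f$ and $w'(L)=0>u'(L)$. Since $w-u$ is affine, $w>u$ on $(0,L]$. Thus $\beta$ is strictly worse than one of the two bang-bang coefficients.}

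\subsection{Comments on the proof and technical context}\label{Se:Tech}

\paragraph{The original argument}
The proof in \cite{MP} has four stages.
\begin{enumerate}
\item The functional is differentiated twice, with the help of an adjoint state $p_\beta$ which is shown to be bounded away from zero.
\item The second derivative is bounded from below by the Dirichlet energy of the linearised state, minus an interior and a boundary error term. This requires an $L^q$ bound on $\Delta(p_\beta/u_\beta)$, and hence $W^{1,p}$ estimates on both $u_\beta$ and $p_\beta$.
\item The boundary error is absorbed by means of a basis of Robin--Steklov eigenfunctions.
\item The interior error is absorbed by a compactness argument.
\end{enumerate}

\paragraph{The geometric mean}
We replace the first three stages with one observation. Write $u_{\beta\pm h}=me^{\pm\theta}$. The Robin condition reads $\partial_\nu\ln u_{\beta\pm h}=-(\beta\pm h)$, so the geometric mean $m$ satisfies the Robin condition with coefficient exactly $\beta$. Inside the domain,
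\[
-\Delta m=f\cosh\theta+m|\n\theta|^2\geq f+m|\n\theta|^2 .
\]
Therefore $m$ lies above $u_\beta$, and the gap controls $\int_\Om|\n\theta|^2$. A possible concavity of $j$ costs only a multiple of $\int_\dO\theta^2$. At a maximiser we thus obtain a reverse Poincar\'e inequality, and such an inequality cannot hold on an infinite dimensional space.

\subsection{Related works and bibliographical references}\label{Se:Bib}

\paragraph{Bilinear control problems}
Nagahara and Yanagida \cite{NY} used second variations to study the bang-bang property for the total population size in logistic models. The general scheme in which a Dirichlet energy is played against a lower order term is due to Mazari, Nadin and Privat \cite{MNP}. It was adapted to Robin coefficients in \cite{MP} and to parabolic equations in \cite{M}. We keep this scheme: Proposition \ref{Pr:Mid} is a finite difference analogue of the Rayleigh-type estimate of \cite{MP}. Our final contradiction, between compactness and an orthonormal sequence, is the device used in stage 4 above.

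More recently, Ferreri, Mazari-Fouquer and Prunier \cite{FMP} proved the bang-bang property, together with free boundary regularity, for a class of interior controls on the torus. They take the logarithm of the state as the unknown, work with the associated switching function, and point out that monotonicity produces convexity at small scales. The use of logarithmic variables for such problems is therefore not new. For Robin coefficients, we are not aware of a proof of Theorem \ref{Th:Bound} other than the original one.

\paragraph{Classical tools}
Taking geometric means of positive solutions is a standard way of proving that principal eigenvalues are convex or concave in the coefficients. See Kingman \cite{K} for matrices, and Pinchover \cite{P} and Berestycki, Nirenberg and Varadhan \cite{BNV} for elliptic operators. What we add is the observation that the remainder $m|\n\theta|^2$ in this computation gives the coercivity needed for the bang-bang property directly, without an optimality system. The pointwise bounds of Appendix \ref{Ap:Prelim} use the truncation method \cite{S,LU} and a logarithmic test function in the manner of Moser \cite{Mo}.

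\section{Preliminary material}\label{Se:Prelim}

We write $v^\pm:=\max(\pm v,0)$, and $C$ denotes positive constants that depend only on $\Om$, $V_0$ and $f$. We use the following textbook properties of Sobolev spaces on bounded Lipschitz domains \cite{EG,N}.
\begin{itemize}
\item[(S1)] One has $\|v\|_{L^{d/(d-1)}(\Om)}+\|v\|_{L^1(\dO)}\leq C\|v\|_\Wone$ and, if $\bar v$ is the mean of $v$ over $\Om$, $\|v-\bar v\|_\W\leq C\|\n v\|_{L^2(\Om)}$.
\item[(S2)] The embedding $\W\to L^2(\Om)$ and the trace $\W\to L^2(\dO)$ are compact and have dense range.
\item[(S3)] The product rule holds in $\W\cap L^\infty(\Om)$, and the chain rule holds in $\W$ for Lipschitz, piecewise $\mathscr C^1$ functions. Products and compositions commute with the trace. In particular, inequalities in $\Om$ between functions of $\W$ pass to their traces.
\end{itemize}

The next three lemmas are routine, and are proved in Appendix \ref{Ap:Prelim}.

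\begin{lemma}\label{Le:Coer}
For all $\beta\in\B$ and $v\in\W$, one has $\|v\|_\W^2\leq C\,a_\beta(v,v)$.
\end{lemma}

By the Lax--Milgram theorem, \eqref{Eq:State} is therefore uniquely solvable. Since $a_\beta(v,v^-)=-a_\beta(v^-,v^-)$, we also get the weak maximum principle:
\begin{equation}\label{Eq:MP}
a_\beta(v,v^-)\geq0\quad\Longrightarrow\quad v\geq0.
\end{equation}

\begin{lemma}\label{Le:Bounds}
There is $M=M(\Om,V_0,f)$ such that $e^{-M}\leq u_\beta\leq e^M$ for all $\beta\in\B$.
\end{lemma}

\begin{lemma}\label{Le:Exist}
Both $\J_\dO$ and $\J_\Om$ attain their maximum on $\B$.
\end{lemma}

\section{Proof of Theorem \ref{Th:Bound}}\label{Se:Proof}

In this section $\J$ stands for $\J_\dO$.

\subsection{A midpoint inequality}

\begin{proposition}\label{Pr:Mid}
There are constants $A>0$ and $B\geq0$ such that, whenever $\beta+h$ and $\beta-h$ belong to $\B$, the function $\theta_h:=\frac12\ln(u_{\beta+h}/u_{\beta-h})$ satisfies
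\begin{equation}\label{Eq:Mid}
\frac{\J(\beta+h)+\J(\beta-h)}2-\J(\beta)\geq A\int_\Om|\n\theta_h|^2-B\int_\dO\theta_h^2.
\end{equation}
\end{proposition}

\begin{proof}
Set $u:=u_\beta$, $\theta:=\theta_h$ and $m:=\sqrt{u_{\beta+h}u_{\beta-h}}$, so that $u_{\beta\pm h}=me^{\pm\theta}$. By Lemma \ref{Le:Bounds} and (S3), the functions $m$, $\theta$ and $e^{\pm\theta}$ belong to $\W\cap L^\infty(\Om)$, and $e^{-M}\leq m\leq e^M$.

Let $\p\in\W\cap L^\infty(\Om)$. Testing the equation of $u_{\beta\pm h}$ with $e^{\mp\theta}\p$ gives
\[
\int_\Om(\n m\pm m\n\theta)\cdot(\n\p\mp\p\n\theta)+\int_\dO(\beta\pm h)m\p=\int_\Om fe^{\mp\theta}\p .
\]
When we average these two equalities, the cross terms and the terms in $h$ cancel. Subtracting \eqref{Eq:State}, we are left with
\begin{equation}\label{Eq:Key}
a_\beta(m-u,\p)=\int_\Om\Big(m|\n\theta|^2+f(\cosh\theta-1)\Big)\p .
\end{equation}
Both terms in the bracket are non-negative. The choice $\p=(m-u)^-$ shows, by \eqref{Eq:MP}, that $m\geq u$. The choice $\p=1$ then shows that
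\begin{equation}\label{Eq:Gap}
\int_\dO(m-u)\geq\int_\dO\beta(m-u)\geq e^{-M}\int_\Om|\n\theta|^2 .
\end{equation}

Let $c:=\min_{[e^{-M},e^M]}j'>0$ and $B:=\frac12\max_{[-M,M]}|(j\circ\exp)''|$. Taylor's formula for $j\circ\exp$ at the point $\ln m$, followed by the inequality $m\geq u$, gives
\begin{equation}\label{Eq:Taylor}
\frac{j(me^\theta)+j(me^{-\theta})}2\geq j(m)-B\theta^2\geq j(u)+c(m-u)-B\theta^2 .
\end{equation}
Integrating over $\dO$ and using \eqref{Eq:Gap}, we obtain \eqref{Eq:Mid} with $A=ce^{-M}$.
\end{proof}

\subsection{End of the proof}\label{Se:End}

Maximisers exist by Lemma \ref{Le:Exist}. Suppose that one of them, $\beta$, is not bang-bang, and write $u:=u_\beta$. For some $\delta>0$, the set $\omega:=\{\delta<\beta<1-\delta\}$ has positive measure. Since $\Hd$ has no atoms, the vector space
\[
E:=\left\{h\in L^\infty(\dO):\ h=0\text{ outside }\omega,\ \int_\dO h=0\right\}
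\]
is infinite dimensional. If $h\in E$ and $t>0$ is small, then $\beta\pm th\in\B$. The maximality of $\beta$ and \eqref{Eq:Mid} give the reverse Poincar\'e inequality
\begin{equation}\label{Eq:Rev}
A\int_\Om|\n\theta_{th}|^2\leq B\int_\dO\theta_{th}^2 .
\end{equation}

\paragraph{The limit $t\to0$.}
For $h\in E$, define $v_h\in\W$ and $Th\in L^2(\dO)$ by
\begin{equation}\label{Eq:Lin}
a_\beta(v_h,\p)=-\int_\dO hu\p\quad\text{for all }\p\in\W,\qquad Th:=\frac{v_h}u .
\end{equation}
The linear map $T$ is injective. Indeed, if $Th=0$, taking $\p=v_h$ gives $v_h=0$. Then $hu$ is orthogonal to all traces, and $h=0$ by (S2).

The remainder $r_t:=u_{\beta+th}-u-tv_h$ satisfies $a_{\beta+th}(r_t,\p)=-t^2\int_\dO hv_h\p$ for all $\p\in\W$. By Lemma \ref{Le:Coer}, $\|r_t\|_\W=O(t^2)$ as $t\to0$. It follows that
\begin{equation}\label{Eq:Lim}
\frac{\theta_{th}}t=\frac{u_{\beta+th}-u_{\beta-th}}{2t}\int_0^1\frac{ds}{su_{\beta+th}+(1-s)u_{\beta-th}}
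\ \xrightarrow[t\to0]{}\ Th\quad\text{in }L^2(\dO),
\end{equation}
because the first factor tends to $v_h$ in $L^2(\dO)$, while the second is bounded by $e^M$ and tends to $1/u$ in measure.

\paragraph{The contradiction.}
The set
\[
\left\{\psi\in\W:\ \int_\dO\psi^2=1,\ A\int_\Om|\n\psi|^2\leq B\right\}
\]
is bounded in $\W$ by Lemma \ref{Le:Coer}. By (S2), the closure $K$ of its traces in $L^2(\dO)$ is compact. Let $h\in E$ satisfy $\|Th\|_{L^2(\dO)}=1$. By \eqref{Eq:Lim}, the functions $\theta_{th}/\|\theta_{th}\|_{L^2(\dO)}$ are defined for small $t>0$ and tend to $Th$. By \eqref{Eq:Rev}, they lie in $K$. Hence $K$ contains the unit sphere of $T(E)$.

As $T(E)$ is infinite dimensional, this sphere contains an orthonormal sequence, which has no convergent subsequence. This contradicts the compactness of $K$.

Every maximiser is thus of the form $\mathds 1_{\Gamma^*}$, with $\Hd(\Gamma^*)=V_0$. Since $\mathds 1_\Gamma\in\B$ whenever $\Hd(\Gamma)=V_0$, the set $\Gamma^*$ is an optimal shape. \qed

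\begin{remark}
Maximality was used only to compare $\beta$ with $\beta\pm th$ for small $t$. Local maximisers for the $L^\infty(\dO)$ norm are therefore bang-bang too.
\end{remark}

\appendix
\begin{center}\fbox{\textsf{\Large Appendix}}\end{center}

\section{Proofs of the lemmas of section \ref{Se:Prelim}}\label{Ap:Prelim}

\begin{proof}[Proof of Lemma \ref{Le:Coer}]
By (S1) it is enough to bound the mean $\bar v$. By (S1) and the continuity of the trace,
\[
V_0\bar v^2=\int_\dO\beta\bar v^2\leq2\int_\dO\beta v^2+2\int_\dO(v-\bar v)^2\leq C\,a_\beta(v,v).\qedhere
\]
\end{proof}

The same computation, starting from $\int_\Om f\bar v^2$ and using \eqref{Hf}, gives
\begin{equation}\label{Eq:Coerf}
\|v\|_\W^2\leq C\int_\Om\left(|\n v|^2+fv^2\right).
\end{equation}

\begin{proof}[Proof of Lemma \ref{Le:Bounds}]
By \eqref{Eq:MP}, $u:=u_\beta$ is non-negative. Let $\zeta$ be either $u$ or $-\ln(u+\e)$, where $\e>0$. It suffices to show that $\zeta\leq M$, with $M$ independent of $\beta$ and $\e$. For $k\geq0$, set $z:=(\zeta-k)^+$ and $D_k:=\{x\in\Om:\zeta(x)>k\}$. We claim that
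\begin{equation}\label{Eq:Trunc}
\|z\|_\W^2\leq C\|z\|_\Wone .
\end{equation}
If $\zeta=u$, this follows from $a_\beta(z,z)\leq a_\beta(u,z)=\int_\Om fz$ and Lemma \ref{Le:Coer}. If $\zeta=-\ln(u+\e)$, then $e^\zeta\n u=-\n\zeta$, and testing \eqref{Eq:State} with $e^\zeta z$ gives
\[
\int_\Om(1+z)|\n z|^2+\int_\Om fe^\zeta z=\int_\dO\frac{\beta u}{u+\e}\,z\leq\int_\dO z .
\]
Since $e^\zeta\geq z$, the claim follows from \eqref{Eq:Coerf} and (S1).

Both $z$ and $\n z$ vanish a.e. outside $D_k$, so $\|z\|_\Wone^2\leq C|D_k|\,\|z\|_\W^2$. With \eqref{Eq:Trunc}, this gives $\|z\|_\Wone\leq C|D_k|$. By H\"older's inequality and (S1),
\[
y(k):=\int_k^\infty|D_s|\,ds=\int_\Om z\leq|D_k|^{1/d}\|z\|_{L^{d/(d-1)}(\Om)}\leq C|D_k|^{1+1/d}.
\]
In particular $y(0)\leq C$. The function $y$ is Lipschitz and $y'(k)=-|D_k|$ a.e., so the same inequality gives $\big(y^{1/(d+1)}\big)'\leq-1/C$ a.e. on $\{y>0\}$. Hence $y(M)=0$ for some $M=M(\Om,V_0,f)$, which means that $\zeta\leq M$.
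\end{proof}

\begin{proof}[Proof of Lemma \ref{Le:Exist}]
Let $(\beta_n)$ be a maximising sequence. By Lemma \ref{Le:Coer}, $(u_{\beta_n})$ is bounded in $\W$. Along a subsequence, $\beta_n$ converges weakly-$*$ to some $\beta\in\B$, and $u_{\beta_n}$ converges to some $u$ weakly in $\W$ and, by (S2), strongly in $L^2(\Om)$ and $L^2(\dO)$. We may thus pass to the limit in the state equation, and $u=u_\beta$. Since $j$ is Lipschitz on $[e^{-M},e^M]$, the values of the criterion converge to its value at $\beta$.
\end{proof}

\section{Proof of Theorem \ref{Th:Dist}}\label{Ap:Dist}

Only one test function changes. Let $\tau$ be the solution of \eqref{Eq:State} with source term $1$. By Lemma \ref{Le:Bounds}, $e^{-M_1}\leq\tau\leq e^{M_1}$, where $M_1:=M(\Om,V_0,1)$. Choosing $\p=\tau$ instead of $\p=1$ in \eqref{Eq:Key}, we find
\[
\int_\Om(m-u)=a_\beta(m-u,\tau)\geq e^{-M-M_1}\int_\Om|\n\theta|^2 .
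\]
Integrating \eqref{Eq:Taylor} over $\Om$ then gives, with $A=ce^{-M-M_1}$,
\[
\frac{\J_\Om(\beta+h)+\J_\Om(\beta-h)}2-\J_\Om(\beta)\geq A\int_\Om|\n\theta_h|^2-B\int_\Om\theta_h^2 .
\]
Suppose that $\beta$ is a maximiser of $\J_\Om$ which is not bang-bang. We define $E$ and $v_h$ as in section \ref{Se:End}, and now regard $Th=v_h/u$ as an element of $L^2(\Om)$. The map $T$ is still injective. The limit \eqref{Eq:Lim} holds in $L^2(\Om)$, because $r_t$ was estimated in $\W$. The unit sphere of $T(E)$ is therefore contained in the $L^2(\Om)$-closure of
\[
\left\{\psi\in\W:\ \int_\Om\psi^2=1,\ A\int_\Om|\n\psi|^2\leq B\right\}.
\]
This closure is compact by (S2), which is impossible since $T(E)$ is infinite dimensional. The existence of a maximiser, and hence of an optimal shape, follows from Lemma \ref{Le:Exist}. \qed

\begin{thebibliography}{99}

\bibitem{BNV} H.~Berestycki, L.~Nirenberg and S.~R.~S.~Varadhan. The principal eigenvalue and maximum principle for second-order elliptic operators in general domains. \emph{Comm. Pure Appl. Math.}, 47:47--92, 1994.

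\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{FMP} L.~Ferreri, I.~Mazari-Fouquer and R.~Prunier. Unstable free boundary problems in optimal control theory: existence and regularity. arXiv:2605.00694, 2026.

\bibitem{K} J.~F.~C.~Kingman. A convexity property of positive matrices. \emph{Quart. J. Math. Oxford Ser. (2)}, 12:283--284, 1961.

\bibitem{LU} O.~A.~Ladyzhenskaya and N.~N.~Ural'tseva. \emph{Linear and Quasilinear Elliptic Equations}. Academic Press, 1968.

\bibitem{M} I.~Mazari. The bang-bang property in some parabolic bilinear optimal control problems via two-scale asymptotic expansions. arXiv:2111.04796.

\bibitem{MNP} I.~Mazari, G.~Nadin and Y.~Privat. Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate. \emph{Comm. Partial Differential Equations}, 47:797--828, 2022. arXiv:2105.10169.

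\bibitem{MP} I.~Mazari and Y.~Privat. Qualitative analysis of optimisation problems with respect to non-constant Robin coefficients. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)}, 25:1309--1356, 2024. Our references are to the preprint arXiv:2110.05930.

\bibitem{Mo} J.~Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.}, 14:577--591, 1961.

\bibitem{NY} K.~Nagahara and E.~Yanagida. Maximization of the total population in a reaction-diffusion model with logistic growth. \emph{Calc. Var. Partial Differential Equations}, 57, article 80, 2018.

\bibitem{N} J.~Ne\v{c}as. \emph{Direct Methods in the Theory of Elliptic Equations}. Springer, 2012.

\bibitem{P} Y.~Pinchover. On criticality and ground states of second order elliptic equations, II. \emph{J. Differential Equations}, 87:353--364, 1990.

\bibitem{S} G.~Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Ann. Inst. Fourier}, 15(1):189--257, 1965.

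\end{thebibliography}

\end{document}
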